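# SpiLa: Wait-Free Order Maintenance for Fork-Join Parallelism in Worst-Case Constant Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools that monitor a task-parallel program, such as race detectors, must repeatedly decide whether one vertex of the computation graph precedes another. The DePa algorithm of Westrick, Wang, and Acar does so in $O(1+f/\omega)$ work, where $f$ is the smaller nesting depth of the two vertices and $\omega$ is the word size. The WSP-Order algorithm of Utterback et al. has constant overhead over a whole execution, but it needs a modified scheduler, and individual operations can block.

We give a deterministic algorithm, **SpiLa**, in which every fork, binary join, and precedence query takes $O(1)$ steps in the worst case. The bound holds at every nesting depth and under every schedule, so all operations are wait-free. Any two existing vertices can be compared, identifiers occupy one word, and a graph with $n$ vertices needs $O(n)$ words. Steps are counted on a shared-memory word RAM with compare-and-swap, with no charge for contention. SpiLa also handles spawn-sync and async-finish programs, where a join of $k$ tasks must additionally find the largest of $k$ depths.

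## 1 Introduction

A fork-join program describes what may run in parallel and leaves the rest to a scheduler. A conflict between two memory accesses can therefore stay hidden in one run and cause a failure in the next. Dynamic race detectors expose such conflicts by checking accesses against the logical dependencies of the program [5, 12, 19, 20, 21]. Entanglement detectors for parallel functional languages make similar checks [22].

These tools depend on an **order maintenance** structure, which follows the computation graph as it grows and reports whether a vertex $u$ precedes a vertex $v$. Any memory access may trigger a query, and many processors extend the graph at once.

On one processor, constant worst-case time per operation follows from combining SP-order [5] with the list structure of Dietz and Sleator [11]. For parallel executions, the two strongest solutions we know of make different compromises.

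- WSP-Order [21] runs a program of work $W$ and span $S$ on $P$ processors in $O(W/P+S)$ expected time. It periodically relabels vertices. Updates and queries can block during a relabeling, and the bound relies on a work-stealing scheduler modified to prioritize that work.
- DePa [23] never relabels and spends constant work at forks and joins. However, a query takes $O(1+\min(f_u,f_v)/\omega)$ work, where $f_u$ and $f_v$ are the nesting depths and $\omega$ is the word size. Moreover, $v$ must be the current vertex of a running task.

We show that neither compromise is necessary. Our "spines-and-ladders" structure, **SpiLa**, fixes for each vertex one longest path leading to it, called its *spine*. We prove that $u$ precedes $v$ exactly when their spines agree at one particular depth, which is determined by $v$ and the depth of $u$. A query therefore never has to search for the point where two paths diverge, which is the expensive step in DePa.

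To reach the required depth quickly, SpiLa uses shared tables, each of which is filled in completely along every spine that will need it. An operation on a vertex relies only on writes made on behalf of its predecessors, so it never waits for a concurrent task.

For binary fork-join programs, every query (Theorem 3) and every fork and join (Theorem 4) takes $O(1)$ steps, deterministically and in the worst case. The constant does not depend on the nesting depth, the word size, the number of processors, or the schedule. To our knowledge, no earlier parallel algorithm has this guarantee.

Our model charges one step for a memory access even when several processors touch the same cell. The space is $O(n)$ words for $n$ vertices (Theorem 2). This matches WSP-Order but can exceed the space of DePa, which is governed by the nesting depth. We report no experiments.

This paper makes the following contributions.

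- A precedence test for fork-join, spawn-sync, and async-finish computations, and a wait-free structure that evaluates it for any two existing vertices (Section 3).
- Worst-case constant bounds for queries, forks, and binary joins, with linear space (Section 3.4).
- Consequences for binary fork-join programs: work and span are preserved with unmodified schedulers, and left-right comparisons take $O(\log(2+\min(f_u,f_v)/\omega))$ steps (Section 4).

## 2 Preliminaries

**Dags.** A computation is a directed acyclic graph with a single source $r$. Each vertex is a possibly empty sequence of instructions. We write $u\preceq v$, and say that $u$ **precedes** $v$, if there is a path from $u$ to $v$. We write $u\prec v$ if in addition $u\ne v$. Two vertices are **comparable** if one precedes the other.

Every vertex has at most two successors. A vertex with two is a **fork**, and its left and right successors have no other predecessor. A vertex with at least two predecessors is a **join**. A vertex may be both a fork and a join.

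**Scoped dags.** Every vertex $x\neq r$ has an **anchor** $a(x)\prec x$. If $x$ is not a join, its anchor is its only predecessor. If $x$ is a join, its anchor is a designated vertex. The dag is **scoped** if every join $x$ satisfies three conditions.

- **(A1)** Every path from $r$ to $x$ contains $a(x)$.
- **(A2)** Every vertex $u$ with $a(x)\preceq u$ is comparable with $x$.
- **(A3)** Every join $y$ with $a(x)\prec y\prec x$ has $a(x)\preceq a(y)$.

The usual nested constructs give scoped dags, with the following anchors.

- In *binary fork-join* programs, the setting of [23], a task forks two children and resumes when both have finished. The anchor of the join is the matching fork.
- In *spawn-sync* programs, the anchor of a sync is the procedure's first spawn since its previous sync, or since it began.
- In *async-finish* programs, we end the current vertex on entering a finish block. That vertex is the anchor of the join at the end of the block.

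To check the conditions, let $I$ be the set of vertices executed strictly inside the construct that $x$ closes, including those of tasks created there. Every edge entering $I\cup\{x\}$ starts at $a(x)$, which gives (A1). Every edge leaving $I\cup\{a(x)\}$ ends at $x$, and all of $I$ precedes $x$, which gives (A2). A join strictly between $a(x)$ and $x$ lies in $I$. Since constructs nest, its anchor lies in $I\cup\{a(x)\}$, which gives (A3).

**Operations.** The dag is revealed online. An update creates a vertex together with all its incoming edges and returns an identifier for it. The caller supplies the identifiers of the predecessors and of the anchor. A query takes the identifiers of any two vertices $u,v$ and decides whether $u\preceq v$. An identifier is available only after the update that created it has returned. Apart from this, operations may overlap arbitrarily.

**Machine model.** Processors are asynchronous and share a sequentially consistent memory of $\omega$-bit words. A word can hold an address or the number of vertices. Reads, writes, compare-and-swap (CAS), shifts, bitwise operations, and integer arithmetic each take one **step**. The position $\mathrm{msb}(w)$ of the highest set bit of a word can be computed in $O(1)$ steps, using constants that depend only on $\omega$ [15].

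Each processor allocates uninitialized memory from its own arena by advancing a pointer, and space is the total number of words allocated. An operation is **wait-free** if it finishes within a bounded number of its own steps, whatever the other processors do [17].

## 3 SpiLa Algorithm

Throughout this section the dag is scoped. We first reduce precedence to two questions about spines, and then show how to answer them while the dag grows.

### 3.1 Spines and Entry Depths

As in [23], the **depth** $D(v)$ is the length of a longest path from $r$ to $v$. Depth increases strictly along every path.

When a vertex $x\ne r$ is created, we choose a deepest predecessor as its **parent**. The parent has depth $D(x)-1$. Following parents from $v$ back to $r$ traces the **spine** of $v$. For $0\le d\le D(v)$, the spine has exactly one vertex of depth $d$, which we denote $v[d]$. The spine of $v[d]$ is a prefix of the spine of $v$.

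Following anchors instead gives the **chain**
$$C(v)=\{v,\ a(v),\ a(a(v)),\ \dots,\ r\}.$$
By (A1) and induction, every member of $C(v)$ lies on every path from $r$ to $v$. In particular, it lies on the spine of $v$.

A **head** is a vertex that is either $r$ or a successor of a fork. Let $H(v)$ be the set of depths of the heads in $C(v)$. This set always contains $0$.

**Definition 1 (Entry Depth).** For $0\le d\le D(v)$, let
$$E(v,d)=\max\{h\in H(v): h\le d\}.$$

In a binary fork-join program, the heads in $C(v)$ are the first vertices of the tasks that enclose $v$. Thus $E(v,d)$ is the starting depth of the innermost enclosing task that had begun by depth $d$.

### 3.2 Identifying Precedence

If $D(u)>D(v)$, then $u$ does not precede $v$. In the remaining case, one comparison of spines suffices.

**Lemma 1.** *Suppose $D(u)\le D(v)$, and let $m=E(v,D(u))$. Then $u\preceq v$ if and only if $u[m]=v[m]$.*

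*Proof.* Let $s=v[m]$. This is the head of depth $m$ in $C(v)$.

Suppose $u\preceq v$. The spine of $u$, followed by a path from $u$ to $v$, is a path from $r$ to $v$, so it contains $s$. Since $m\le D(u)$, the vertex $s$ lies on the spine of $u$. Hence $u[m]=s$.

Conversely, suppose $u[m]=s$, so that $s\preceq u$. List the part of $C(v)$ from $s$ to $v$ as $s=z_0,z_1,\dots,z_t=v$, where $z_i=a(z_{i+1})$. Let $i$ be the largest index with $z_i\preceq u$. If $z_i=u$, then $u\preceq v$ and we are done. Otherwise $D(z_i)<D(u)\le D(v)$, so $i<t$. Let $x=z_{i+1}$. By the choice of $i$, we have $x\not\preceq u$.

- If $x$ is a join, then (A2) makes $u$ comparable with $x$. Therefore $u\preceq x\preceq v$.
- If $x$ is not a join, then $z_i$ is its only predecessor, and $m<D(x)=D(z_i)+1\le D(u)$. By the maximality of $m$, the vertex $x$ is not a head. So $x$ is the only successor of $z_i$. Now $z_i\prec u$ forces $x\preceq u$, a contradiction. ∎

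Entry depths can be assembled from pieces of a spine.

**Lemma 2.** *If $0\le d\le e\le D(v)$, then $E(v,d)=\min\{E(v,e),\,E(v[e],d)\}$.*

*Proof.* Let $x=v[e]$, and let $z$ be the deepest member of $C(v)$ with $D(z)\le e$. We first show that $z\in C(x)$.

If $D(z)=e$, then $z=x$. Otherwise $z=a(y)$ for some $y\in C(v)$ with $D(z)<e<D(y)$. The depths of $z$ and $y$ differ by at least two, so $y$ is a join. Also $z\prec x\prec y$, because all three lie on the spine of $v$.

Every $w$ with $z\prec w\prec y$ satisfies $z\preceq a(w)$. If $w$ is a join, this is (A3). If not, a path from $z$ to $w$ must pass through the only predecessor of $w$. The sequence $x,a(x),a(a(x)),\dots$ therefore stays strictly between $z$ and $y$ until it equals $z$. Its depths decrease, so it does reach $z$.

Since $z$ belongs to both chains,
$$H(v)\cap[0,e]\;=\;H(z)\;=\;H(x)\cap[0,D(z)].$$
The maximum of this set is $M=E(v,e)$. If $d\ge M$, then $E(v,d)=M\le E(x,d)$, because $M\in H(x)$. If $d<M$, then $H(v)$ and $H(x)$ agree on $[0,d]$, so $E(v,d)=E(x,d)<M$. ∎

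**Relationship with DePa.** In a binary fork-join program, the nonzero elements of $H(v)$ are the depths that DePa records for the suspended ancestors of $v$, each increased by one. DePa first finds where two fork-paths diverge and then compares depths. Lemma 1 proceeds in the opposite order: the depth of $u$ selects a position, and the spines are tested for equality only there.

### 3.3 Algorithm

**Blocks.** Write each depth $d\geq 0$ as $d=k\omega+1+j$ with $0\le j<\omega$. We call $\mathrm{blk}(d)=k$ its **block** and $\mathrm{off}(d)=j$ its **offset**. In particular, $\mathrm{blk}(0)=-1$. The block and offset of a vertex are those of its depth. A vertex of depth $k\omega$ is a **checkpoint** of **rank** $k$. It occupies the last position of block $k-1$.

**Records.** The **turn** of a vertex is 1 if it is the right successor of a fork, and 0 otherwise. A vertex other than $r$ is determined by its parent and its turn.

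The identifier of $v$ is the address of a seven-word record, and we use the same name for both. For $v\ne r$ and $k=\mathrm{blk}(v)$, the record has five immutable fields.

- `depth` is $D(v)$.
- `base` is the checkpoint $v[k\omega]$.
- `floor` is $E(v,k\omega)$.
- `turns` has bit $j$ equal to the turn of $v[k\omega+1+j]$ for $j\le\mathrm{off}(v)$, and zeros elsewhere.
- `heads` has bit $j$ set exactly when $k\omega+1+j\in H(v)$.

For $r$, `base` is null and the other four fields are zero. The last two fields, `dir` and `ladder`, point to tables. They are initially null and are used only in checkpoints.

**Links.** For $0\le i\le\mathrm{blk}(v)$, the **link** from $v$ to rank $i$ is the pair
$$\Lambda(v,i)=\big(v[i\omega],\ E(v,i\omega)\big).$$
The fields `base` and `floor` of $v$ form the link $\Lambda(v,\mathrm{blk}(v))$. By Lemma 2, links compose: for $0\le i<h\le \mathrm{blk}(v)$,
$$\Lambda(v,h)=(z,\ell)\ \text{ and }\ \Lambda(z,i)=(z',\ell')\quad\Longrightarrow\quad\Lambda(v,i)=(z',\min\{\ell,\ell'\}).\tag{1}$$

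**Tables.** For $j\ge0$ and $k\ge4\cdot2^j$, let $g_j(k)$ be the largest odd multiple of $2^j$ that is at most $k-3\cdot2^j$. It is positive and satisfies
$$3\cdot2^j\le k-g_j(k)<5\cdot2^j.\tag{2}$$
A checkpoint has two tables of links, which adapt the jump pointers and ladders of level-ancestor algorithms [3, 4].

- The **directory** of a checkpoint $y$ of rank $k$ has an entry for each $j\ge0$ with $4\cdot2^j\le k$. Entry $j$ is meant to hold $\Lambda(y,g_j(k))$.
- Let $z$ be a checkpoint whose rank $h\geq 1$ is an odd multiple of $2^j$. Its **ladder** has **scale** $j$ and has entries $t=1,\dots,\min\{h,8\cdot2^j\}$. Entry $t$ is meant to hold $\Lambda(z,h-t)$.

Tables are allocated and filled by later vertices. A new vertex of offset $j$ writes at most one directory entry and at most four entries of one ladder of scale $j$. It does so whether or not a vertex on another branch has already written them.

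Figure 1 gives the table procedures. There, "follow $(z,\ell')$" abbreviates the assignment $(y,\ell)\leftarrow(z,\min\{\ell,\ell'\})$. Figure 2 gives the updates and the query.

```
Jump(v, i):                            // 0 ≤ i ≤ blk(v); returns Λ(v,i)
  (y, ℓ) ← (v, ∞)
  if blk(v) − i ≤ 6:
    repeat blk(v) − i + 1 times: follow (y.base, y.floor)
  else:
    repeat 3 times: follow (y.base, y.floor)
    k ← blk(v) − 2;   j ← ⌊log₂((k − i)/5)⌋
    follow y.dir[j]
    follow y.ladder[g_j(k) − i]
  return (y, ℓ)

Claim(slot):                           // slot is a dir or ladder field
  if CAS(slot, null, my arena pointer) succeeds:
    advance my arena pointer by the size of the table
  return the contents of slot

Help(v):
  k ← blk(v);   j ← off(v)
  if 4·2^j ≤ k − 1:
    y ← v.base.base
    A ← Claim(y.dir)
    A[j] ← Jump(y, g_j(k − 1))
  if 2·2^j ≤ k:
    c ← k mod 2^(j+1);   h ← k − c − 2^j     // an odd multiple of 2^j
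    (z, _) ← Jump(v, h)
    A ← Claim(z.ladder)
    for t ← 4c + 1 to min(4c + 4, h):  A[t] ← Jump(z, h − t)
```
*Figure 1. Reading and filling the tables.*

```
Local(x, d):                           // blk(d) = blk(x), d ≤ D(x)
  w ← bits 0..off(d) of x.heads
  if w = 0: return x.floor
  return blk(d)·ω + 1 + msb(w)

New(p, a, turn, head):                 // parent p, anchor a
  allocate a record x with dir = ladder = null
  x.depth ← p.depth + 1
  if off(x) = 0:       (x.base, x.turns) ← (p, 0)
  else:                (x.base, x.turns) ← (p.base, p.turns)
  if blk(a) = blk(x):  (x.floor, x.heads) ← (a.floor, a.heads)
  else:                (x.floor, x.heads) ← (Local(a, a.depth), 0)
  set bit off(x) of x.turns to turn, and of x.heads to head
  Help(x)
  return x

Fork(p):            return (New(p, p, 0, 1), New(p, p, 1, 1))
Continue(p):        return New(p, p, 0, 0)       // neither fork nor join
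Join(a, p1,...,pk): return New(a deepest pi, a, 0, 0)

Locate(v, d):                          // 1 ≤ d ≤ D(v)
  if blk(d) = blk(v): return (v, ∞)
  return Jump(v, blk(d) + 1)

Same(u, v, m):                         // decides u[m] = v[m]
  if m = 0: return true
  (x, _) ← Locate(u, m);   (y, _) ← Locate(v, m)
  return x.base = y.base and x.turns, y.turns agree on bits 0..off(m)

Precedes(u, v):
  if u.depth > v.depth: return false
  if u.depth = 0: return true
  (x, ℓ) ← Locate(v, u.depth)
  return Same(u, v, min(ℓ, Local(x, u.depth)))
```
*Figure 2. Updates and queries.*

**Lemma 3.** *`New` sets the five immutable fields as specified. If $\mathrm{blk}(d)=\mathrm{blk}(x)$ and $0\le d\le D(x)$, then `Local`$(x,d)$ returns $E(x,d)$.*

*Proof.* Suppose the fields of $x$ are correct. If $H(x)$ has an element that is at most $d$ and lies in the block of $x$, then `Local` returns the largest one. Otherwise $E(x,d)$ equals `floor`, which `Local` returns. This includes the case $x=r$.

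For the fields, we use induction on depth. The spine of a new vertex $x$ extends the spine of its parent by $x$, which justifies `depth`, `base`, and `turns`. The set $H(x)$ is $H(a(x))$, with $D(x)$ added if $x$ is a head. If $a(x)$ is in the block of $x$, it therefore suffices to copy `floor` and `heads` and set one bit. Otherwise all of $H(a(x))$ lies in earlier blocks. In that case `heads` starts from zero, and `floor` is $\max H(a(x))=E(a(x),D(a(x)))$. ∎

**Lemma 4.** *In every execution, a call `Jump`$(v,i)$ with $0\le i\le\mathrm{blk}(v)$, made after the immutable fields of $v$ have been set, returns $\Lambda(v,i)$.*

*Proof.* All calls in Figures 1 and 2 satisfy these conditions. We use induction on the steps of the execution, assuming that every call of `Jump` that has returned so far was correct.

A table pointer changes only once, so all calls of `Claim` on one field return the same array. By the inductive assumption, every table write so far has stored the intended link in the intended entry. Consequently, once some call of `Help` has finished writing an entry, that entry remains correct. Other writers can only store the same two words again.

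If $\mathrm{blk}(v)-i\le6$, the call follows the ranks $\mathrm{blk}(v),\mathrm{blk}(v)-1,\dots,i$ through immutable fields, and (1) gives the result.

Otherwise, the first three links lead to $y=v[k\omega]$, where $k=\mathrm{blk}(v)-2$. We have $k-i\ge5$ and
$$5\cdot2^j\le k-i<10\cdot2^j.$$
Thus $4\cdot2^j\le k$, so the directory of $y$ has an entry $j$. Also $0\le j<\omega$, since $k<2^\omega$. Let $h=g_j(k)$, $z=v[h\omega]$, and $t=h-i$. By (2), we have $1\le t<7\cdot2^j$, and clearly $t\le h$. So the ladder of $z$ has an entry $t$.

It remains to show that both entries have been written. Every spine vertex $w\ne v$ of $v$ finished `Help`$(w)$ before the creation of $v$ began, because creating a vertex requires the identifier of its parent. We exhibit such a vertex for each entry.

- Let $w$ be the spine vertex with block $k+1$ and offset $j$. It exists and differs from $v$, since $k+1<\mathrm{blk}(v)$. In `Help`$(w)$ the first test succeeds, and `w.base.base` is $y$. So this call wrote entry $j$ of the directory of $y$.
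- Let $c=\lfloor(t-1)/4\rfloor$, so that $0\le c<2^{j+1}$, and let $k'=h+2^j+c$. By (2), we have $k'<h+3\cdot2^j\le k$. Let $w'$ be the spine vertex with block $k'$ and offset $j$. Since $h+2^j$ is a positive multiple of $2^{j+1}$, the second test in `Help`$(w')$ succeeds, and that call computes the same $c$ and $h$. It found $z$ by the inductive assumption. Since $4c+1\le t\le\min\{4c+4,h\}$, it wrote entry $t$ of the ladder of $z$.

The call therefore reads $\Lambda(y,h)$ and then $\Lambda(z,i)$. By (1), it returns $\Lambda(v,i)$. ∎

**Theorem 1 (SpiLa Correctness).** *In every execution on a scoped dag, and for any two vertices $u,v$ whose identifiers are available, `Precedes`$(u,v)$ returns true if and only if $u\preceq v$.*

*Proof.* By Lemma 4, `Locate`$(v,d)$ returns a pair $(x,\ell)$ in which $x$ is on the spine of $v$, lies in the block of $d$, and has $D(x)\ge d$. Either $x=v$ and $\ell=\infty$, or $\ell=E(v,D(x))$. In both cases, Lemmas 2 and 3 show that the minimum of $\ell$ and `Local`$(x,d)$ is $E(v,d)$.

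Now let $1\le m\le\min\{D(u),D(v)\}$ and $k=\mathrm{blk}(m)$. A vertex is determined by its parent and its turn. Hence $u[m]=v[m]$ exactly when $u[k\omega]=v[k\omega]$ and the two spines have the same turns at depths $k\omega+1,\dots,m$. This is the test that `Same` performs. For $m=0$, both spine vertices are $r$.

The first two lines of `Precedes` are correct because depth increases along paths and $r$ precedes every vertex. The remaining lines compute $m=E(v,D(u))$ and test whether $u[m]=v[m]$. Lemma 1 completes the proof. ∎

### 3.4 Cost Analysis

**Lemma 5 (Vertex Identifier Space).** *The identifier of $v$ occupies one word. The memory reachable from it through record fields and written table entries occupies $O(K\log K)$ words, where $K=2+D(v)/\omega$.*

*Proof.* Only the record of $v$, the checkpoints on its spine, and their tables are reachable. There are at most $K$ such checkpoints, and each directory has at most $\log_2K$ entries. For each $j\le\log_2K$, there are at most $K/2^j$ ladders of scale $j$, each with at most $8\cdot2^j$ entries. ∎

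Operations access only new memory and memory reachable from their arguments. Lemma 5 therefore bounds what must be retained for each identifier that a client keeps. The next bound holds even if nothing is ever reclaimed.

**Theorem 2 (SpiLa Space).** *At any point at which the creation of $n$ vertices has begun, SpiLa has allocated at most $25n$ words of records and tables.*

*Proof.* Records take $7n$ words. A failed CAS allocates nothing, so each table is allocated at most once.

The directory of a checkpoint $y$ of rank $k$ takes at most $2\omega$ words. It is claimed by a vertex of block $k+1$, whose spine contains $\omega$ vertices of block $k$. All of these have base $y$. Charge two words to each of them. A vertex has only one base, so directories take at most $2n$ words.

The ladder of a checkpoint $z$ of rank $h$ and scale $j$ takes at most $16\cdot2^j$ words. It is claimed by a vertex whose block is at least $h+2^j$. The spine of that vertex contains $2^j\omega$ vertices in blocks $h,\dots,h+2^j-1$. Charge $16/\omega$ words to each of them.

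For fixed $j$, these ranges of blocks are disjoint for distinct $h$. A charged vertex $w$ thus determines $h$, and with it $z=w[h\omega]$. Each vertex is therefore charged at most once per scale. There are at most $\omega$ scales, so ladders take at most $16n$ words. ∎

**Theorem 3 (SpiLa Query Cost).** *In every execution on a scoped dag, a precedence query between any two vertices whose identifiers are available takes $O(1)$ steps in the worst case and writes no shared memory.*

*Proof.* A query calls `Local` at most once and `Jump` at most three times. Each call of `Jump` follows at most seven links. Its index $j$ is $\mathrm{msb}(\lfloor(k-i)/5\rfloor)$, and
$$g_j(k)=2^{j+1}\lfloor k/2^{j+1}\rfloor-3\cdot2^j.$$
Everything else is a fixed number of operations on $O(\omega)$-bit values. ∎

**Theorem 4 (SpiLa Fork and Join Cost).** *In every execution on a scoped dag, `Fork`, `Continue`, and a `Join` of two predecessors each take $O(1)$ steps in the worst case. A `Join` of $k$ predecessors takes $O(k)$ steps, or $O(1)$ steps if the caller identifies a deepest predecessor. All operations are wait-free.*

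*Proof.* Apart from choosing a deepest predecessor, an update makes at most two calls of `New`. Each call fills one record and runs `Help`. In turn, `Help` makes at most six calls of `Jump`, makes at most two calls of `Claim`, and writes at most five entries. `Claim` performs one CAS and does not initialize the table. No procedure waits or retries. ∎

## 4 Integration with Schedulers and Detectors

SpiLa does nothing when a task moves between processors. The task simply carries the identifier of its current vertex.

**Corollary 1.** *Consider a binary fork-join computation of work $W$ and span $S$, where each precedence query counts as one instruction. With SpiLa, it has work $O(W)$ and span $O(S)$ under every schedule.*

*Proof.* By Theorems 3 and 4, each instruction is replaced by $O(1)$ instructions, and no dependencies are added. We may pad each operation to a fixed length, so that instruction counts do not depend on the outcome of a CAS. ∎

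Standard scheduling bounds now apply directly. On $P$ processors, every greedy scheduler takes $O(W/P+S)$ time, and ordinary randomized work stealing achieves the same bound in expectation [7, 8].

**Using only reads and writes.** CAS serves only to postpone allocation. Suppose instead that `New` reserves both tables whenever it creates a checkpoint, and that `Claim` just reads the pointer. Lemma 4 needs only that all callers obtain the same array, so Theorems 1, 3, and 4 still hold. This variant writes only $O(n)$ cells, because each update writes $O(1)$. It may, however, reserve more address space than Theorem 2 allows.

**Detectors.** An entanglement check asks whether the vertex that allocated an object precedes the current vertex [22], which is a single query. A race detector can store, for each location, the last writer and all readers since that write. Each access is then compared with the previous writer, and each read also with the next writer. The total query cost is linear in the number of accesses. Synchronizing the detector's own per-location data is a separate cost, which we do not analyze.

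To keep only two readers per location, a detector must also decide which of two incomparable vertices lies further left [19]. WSP-Order answers this at the same cost as precedence. We do not obtain a constant bound for this additional operation, but we can replace a scan of the fork-paths by a binary search.

**Proposition 1 (Left-Right Comparison).** *For binary fork-join programs, SpiLa can be extended, with constant-factor overhead in total space and update cost, to decide which of two incomparable vertices $u,v$ lies on the left. This takes $O(\log(2+f/\omega))$ steps in the worst case, where $f=\min(f_u,f_v)$.*

*Proof.* Keep a second instance of the records and tables for the tree of all tasks created so far. A task's parent and anchor are its parent task, its turn records whether it is the right child of its fork, and only the root is a head. Each vertex stores a pointer to the record of its task. A task may have many children, but Lemmas 2–4 and the cost bounds do not use the bound on out-degree.

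Let $t,t'$ be the tasks of $u,v$. Since $u$ and $v$ are incomparable, they lie under different children of one fork. Let $e\le f$ be the nesting depth of those children. For $m<e$ we have $t[m]=t'[m]$, so `Same`$(t,t',m)$ is true. For $e\le m\le f$ it is false: if $m$ is in the block of $e$, the turns differ at offset $\mathrm{off}(e)$, and otherwise the bases differ.

Binary search over $f$ and the positive multiples of $\omega$ below $f$ therefore finds the block of $e$ with $O(\log(2+f/\omega))$ calls of `Same`. Two calls of `Locate` give the `turns` words for that block. Their lowest differing bit is at offset $\mathrm{off}(e)$, and the task with a zero there is on the left. ∎

## 5 Related Work

The closest work is DePa [23]. From it we take the use of dag depth as a coordinate, and the observation that the depths of suspended ancestors govern precedence. DePa and Mellor-Crummey's earlier offset-span labeling [19] both compare labels whose length grows with the nesting depth. Long labels are hard to avoid without shared memory: Cohen, Kaplan, and Milo [9] show that immutable ancestry labels for a growing $n$-node tree need $\Omega(n)$ bits in the worst case. SpiLa's identifiers escape this bound because they point into shared tables. DePa remains simpler, and its auxiliary space is $O(PF)$ words for maximum nesting depth $F$.

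Another family of algorithms changes the representation of old vertices as the program runs. SP-bags [12] uses union-find and SP-order [5] uses two ordered lists, both in serial executions. The parallel algorithm SP-hybrid [5], as improved by Fineman [13], takes $O(W/P+PS)$ expected time. WSP-Order [21] reaches $O(W/P+S)$ with support from the scheduler. Worst-case constant-time ordered lists [11], including Firsov's recent verified construction [14], are sequential data structures. For async-finish programs, SPD3 [20] searches a tree for a lowest common ancestor, and FastRacer [18] uses vector clocks. Neither gives a constant worst-case bound per operation.

Our tables draw on the level-ancestor literature. Constant-time queries are known for static trees [6] and, sequentially, for trees that grow by adding leaves [2, 10]. The pattern of one jump followed by one ladder lookup is that of Bender and Farach-Colton [4]. Ben-Amram [3], building on [6], sizes tables by the power of two dividing a position; see also [16]. Storing the local answers of a block in a bit mask is a standard range-minimum technique [1]. Spreading construction over later updates is also standard, as is helping in wait-free algorithms [17]. Our additions are the reduction in Lemmas 1 and 2 and the schedule in `Help`, under which each spine builds what it needs while the total space stays linear.

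## 6 Conclusion

Precedence in a scoped dag reduces to comparing two longest paths at a single depth. SpiLa uses this fact to support forks, binary joins, and precedence queries in worst-case constant steps and linear space, deterministically and under any schedule. Two questions remain open. The first is whether the same bounds are possible when simultaneous writes to one cell are charged for contention. The second is whether left-right comparisons can also be made wait-free in constant steps.
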